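# The Least and the Greatest Leverage under Monotone Clock-Free Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an exponential lifetime consumes at a constant rate and invests in a Black–Scholes market. The strategy that minimizes her probability of lifetime ruin borrows heavily at low wealth, and Bayraktar and Young (2009) found that three other criteria borrow no less. We ask whether any criterion of the same kind could borrow less. We consider all penalties on the lifetime history of wealth that are *monotone* (more wealth is never worse) and *clock-free* (the speed at which the history unfolds does not matter).

We obtain three results. (1) A strategy that invests less than the ruin-minimizing amount, for a positive time with positive probability, is strictly dominated, for all such criteria at once. (2) If the game stops at a bankruptcy level and at the safe level, then every bounded criterion has an optimal strategy between the ruin-minimizing amount and the amount invested at low wealth to avoid ruin at death. Both bounds are attained. (3) In that stopped game, we characterize the bounded, right-continuous, non-degenerate feedback rules that are uniquely optimal for some bounded criterion. Each is already optimal for an explicit penalty on wealth at death.

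## 1. Introduction

A retiree who lives on her savings must decide how much of them to put at risk. Minimizing the probability of lifetime ruin is an attractive way to decide because it requires no utility function. However, Young (2004) showed that the resulting advice is to borrow heavily when wealth is low, and few advisors would give it.

Bayraktar and Young (2009) tried to temper this advice by changing the criterion. They considered the probability of ruin at death, the expected lifetime shortfall, and the expected shortfall at death. The second gave Young's strategy again, and the other two gave more leverage. We ask whether they were merely unlucky in their choice. What is the full range of investment that criteria of this kind can recommend?

Their criteria have two features in common. A uniformly higher history of wealth is never penalized more, and the penalty does not change when the history is traversed at a different speed. We call any penalty with these features a monotone clock-free criterion. It may depend on minimum, maximum, and final wealth, and also on the order in which highs and lows occur. For example, it may forgive a debt that is followed by a sufficient recovery. It need not be convex or continuous, and it need not lead to a finite-dimensional Hamilton–Jacobi–Bellman (HJB) equation.

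The comparisons with Young's strategy that we know of concern special families of criteria. Bayraktar and Young (2007b) showed that it is optimal for every non-increasing penalty on minimum wealth. Bayraktar and Young (2010, 2016) found by explicit computation that minimizing occupation time and pursuing a bequest goal both lead to more investment. Cohen and Young (2016) introduced general non-increasing running penalties. They computed the strategy for a penalty with one step and expected its qualitative features to persist in general. Under constant consumption, each of these objectives equals the expectation of a monotone clock-free criterion.

In the absence of mortality, Pestien and Sudderth (1985) showed that one avoids ruin by maximizing the ratio of drift to variance; see Bäuerle and Bayraktar (2014) for an approach by stochastic ordering. That principle does not apply here because a change of clock also changes the rate of death.

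Our contributions are as follows.

(1) Given any strategy, we construct one that invests at least the ruin-minimizing amount and whose lifetime history is stochastically higher (Theorem 2.2). The new strategy also pays out an explicit stream of extra consumption. This measures the cost of underinvestment in money, in the spirit of Dybvig (1988). The result holds both with and without a borrowing constraint. The construction inserts excursions into the given path and is related to sticky Brownian motion; see Warren (2002).

(2) When investment is unconstrained and wealth is stopped at a bankruptcy level and at the safe level, we show that every bounded criterion has an optimal strategy between two explicit curves (Theorem 3.2). They are the two branches of the strategy for ruin at death. Thus, Bayraktar and Young (2009) happened to find both extremes.

(3) In the same setting, and under mild regularity, we determine which feedback rules are uniquely optimal for some bounded criterion (Theorem 3.3). Recovering a utility function from a policy is a classical problem; see He and Huang (1994) and Cox, Hobson, and Obłój (2014). Our formula for the penalty is of that type. The new point is that path-dependent criteria produce no additional rules.

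The paper is organized as follows. In Section 2, we define the criteria and establish the lower bound. In Section 3.1, we establish the upper bound, and in Section 3.2, we treat feedback rules. Section 4 concludes, and the longer proofs are in the appendices.

## 2. Lifetime Ruin and the Least Leverage

In Section 2.1, we describe the market and order the histories of wealth. In Section 2.2, we show how to improve a strategy that invests too little.

### *2.1. Financial Market and Criteria*

The individual consumes at the rate $c>0$. The riskless asset earns $r>0$, and the risky asset follows geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. If she holds the amount $\pi_t$ in the risky asset, then her wealth satisfies

$$dW_t=b(W_t,\pi_t)\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w,\tag{2.1}$$

in which $b(w,a)=rw+(\mu-r)a-c$.

A *strategy* consists of a filtered probability space, a Brownian motion $B$, and a predictable process $\pi$ with $\int_0^t\pi_s^2\,ds<\infty$ for all $t$. The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and is independent of the filtration. The strategies that we construct are non-negative. They can therefore be read off from the quadratic variation of wealth, so they are adapted to wealth, as Bayraktar and Young (2009) require.

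In this section, we impose $|\pi_t|\le K(W_t)$, with either $K\equiv\infty$ (no constraint) or $K(w)=w_+$ (no borrowing to invest). Define

$$\delta=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2,\qquad p=\frac{(r+\lambda+\delta)+\sqrt{(r+\lambda+\delta)^2-4r\lambda}}{2r},$$

$$\pi^\psi(w)=\frac{\mu-r}{\sigma^2}\,\frac{(c/r-w)_+}{p-1},\qquad \underline\pi(w)=\min\big(\pi^\psi(w),K(w)\big).\tag{2.2}$$

Let $J=\{\underline\pi>0\}$, which is $(-\infty,c/r)$ or $(0,c/r)$, and write

$$\mathcal L^ag=b(w,a)g'+\tfrac12\sigma^2a^2g''-\lambda g.$$

The rule $\underline\pi$ minimizes the probability of lifetime ruin. Specifically, by Young (2004) in the first case and Bayraktar and Young (2007a) in the second, there is $h\in C^2(J)$ with $h>0$, $h'<0$, and

$$\mathcal L^ah(w)\ge0\ \text{ for } |a|\le K(w),\qquad\text{with equality at }a=\underline\pi(w).\tag{2.3}$$

If $K\equiv\infty$, then $h(w)=(c/r-w)^p$. Under $\underline\pi$, the process $c/r-W$ is a geometric Brownian motion near zero, so wealth never reaches the safe level $c/r$. By Itô's formula, the hitting time $\tau_x$ of $x$ under $\underline\pi$ satisfies

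$$\mathbf E_w\big[e^{-\lambda\tau_x}\big]=h(w)/h(x),\qquad x\le w\text{ in }J.\tag{2.4}$$

A *history* is a continuous function $\omega:[0,T]\to\mathbf R$, with any $T<\infty$. We write $\omega^t$ for its restriction to $[0,t]$ and $\oplus$ for concatenation. We write $\omega_1\succeq\omega_2$ if there are continuous non-decreasing maps $t_i$ of $[0,1]$ onto the domains of $\omega_i$ such that

$$\omega_1(t_1(s))\ge\omega_2(t_2(s)),\qquad 0\le s\le1.$$

Pauses are allowed, and the relation is preserved by concatenation. Two histories are *equivalent* if each is $\succeq$ the other.

A *monotone clock-free criterion*, or simply a *criterion*, is a Borel function $F$ on histories such that $\omega_1\succeq\omega_2$ implies $F(\omega_1)\le F(\omega_2)$. The individual seeks to minimize $\mathbf E[F(W^{\tau_d})]$. Every non-increasing Borel function of minimum, maximum, and final wealth is a criterion. This covers all four penalties of Bayraktar and Young (2009).

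The relation $\succeq$ is a continuous version of an order on sequences used by Bodlaender and Kloks (1996). The next observation appears there, and it is the return-point memory of hysteresis (Sethna et al., 1993).

**Lemma 2.1.** *A history that stays between its initial and final values is equivalent to the straight segment joining them.*

*Proof.* Compare the two paths in two ways. In the first, the segment runs while the history pauses at its start, and then the history runs. In the second, their roles are reversed. These give the two inequalities. $\square$

### *2.2. Improving a Strategy that Invests Too Little*

Define

$$\gamma(w,a)=\begin{cases}\mathcal L^ah(w)/|h'(w)|,&\text{if }|a|<\underline\pi(w),\\ (\mu-r)(|a|-a),&\text{otherwise.}\end{cases}\tag{2.5}$$

Then $\gamma\ge0$, and $\gamma(w,a)>0$ exactly when $a<\underline\pi(w)$. This is clear in the second case of (2.5). In the first case, if $h''>0$, then $\mathcal L^ah$ is strictly convex in $a$, so its minimizer is unique. If $h''\le0$, then $a^2h''\ge\underline\pi^2h''$ and $ah'>\underline\pi h'$.

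When $K\equiv\infty$, (2.5) becomes

$$\gamma(w,a)=\frac{\mu-r}{2}\,\frac{(\pi^\psi(w)-a)^2}{\pi^\psi(w)},\qquad |a|<\pi^\psi(w).\tag{2.6}$$

The idea of the next theorem is the following. If the individual raises her investment to $\underline\pi$, then she traverses her history faster and is less likely to die along any given piece of it. We restore the missing mortality by inserting upward excursions, during which she follows $\underline\pi$. These excursions never hurt her, but they must be paid for out of her drift. Inequality (2.3) says that she can afford them, with $\gamma$ left over. See Appendix A for the proof.

**Theorem 2.2.** *Let $\pi$ be a strategy with wealth $W$ and $|\pi|\le K(W)$. On an extension of its probability space, there is another filtration, with a Brownian motion $B'$, a strategy $\pi'$, and a continuous non-decreasing process $\Gamma$ with $\Gamma_0=0$, such that the solution of*

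$$dW'_s=b(W'_s,\pi'_s)\,ds+\sigma\pi'_s\,dB'_s-d\Gamma_s,\qquad W'_0=w,\tag{2.7}$$

*satisfies $\underline\pi(W')\le\pi'\le K(W')$. Moreover, there are exponential times $\tau$ and $\tau'$ with parameter $\lambda$, independent of the old and the new filtration, respectively, such that almost surely*

$$(W')^{\tau'}\succeq W^{\tau}\qquad\text{and}\qquad\Gamma_{\tau'}=\int_0^\tau\gamma(W_t,\pi_t)\,dt.\tag{2.8}$$

Say that one strategy *dominates* another if their lifetime histories can be placed on one probability space so that the first is almost surely $\succeq$ the second. The domination is *strict* if, in addition, wealth at death is larger with positive probability. Like first-order stochastic dominance, this is a relation between laws. The two investors need not see the same prices or die at the same age.

**Corollary 2.3.** *(i) For either choice of $K$, if $\pi_t<\underline\pi(W_t)$ on a set of positive $dt\otimes\mathbf P$ measure, then $\pi$ is strictly dominated by a strategy that obeys the same constraint.*

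*(ii) If $K\equiv\infty$, then every strategy is dominated by one that always invests at least $\pi^\psi$.*

*Proof.* Leave the extra consumption in the riskless asset; that is, set

$$W''_s=W'_s+\int_0^se^{r(s-u)}\,d\Gamma_u.$$

Then $W''$ solves (2.1) with $\pi'$ and $B'$, and $W''\ge W'$. The constraint holds because $K$ is non-decreasing. By (2.8), we have domination, and $W''_{\tau'}\ge W_\tau+\int_0^\tau\gamma\,dt$. This proves (i). For (ii), note that $\pi'\ge\pi^\psi(W')\ge\pi^\psi(W'')$. $\square$

The dominating strategy does not depend on the criterion, and it makes every $F(W^{\tau_d})$ stochastically smaller. Therefore, one cannot escape the lower bound by using quantiles of criteria, or by minimizing one criterion subject to upper bounds on others. If borrowing is prohibited, then every undominated strategy puts all wealth in the risky asset whenever $0<W_t\le\pi^\psi(W_t)$.

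Neither feature of our criteria can be dropped. Multiplying the indicator of ruin by $e^{-\eta\tau_d}$ gives a monotone penalty that is not clock-free. It replaces $\lambda$ by $\lambda+\eta$ in (2.2) and thereby lowers investment. The indicator of drawdown is clock-free but not monotone, and its optimal investment can tend to zero below the safe level (Angoshtari, Bayraktar, and Young, 2016).

**Example 2.4.** Take $\lambda=0.04$, $r=0.02$, $\mu=0.06$, $\sigma=0.20$, $c=1$, and $K\equiv\infty$. Then $p=2+\sqrt2$ and $\pi^\psi(10)\approx16.6$. At wealth 10, the rate of waste (2.6) is approximately

- 33% of consumption, if she holds no stock;
- 13% of consumption, if she holds 60% of her wealth in stock;
- 5% of consumption, if she holds all her wealth in stock.

## 3. Ruin at Death and the Greatest Leverage

Throughout this section, $K\equiv\infty$. As in the problem of ruin at death, we fix a bankruptcy level $M<c/r$, take $w\in(M,c/r)$, and stop wealth when it reaches $M$ or $c/r$. Criteria are applied to the stopped history. Stopping preserves $\succeq$, because the higher path cannot be the first to reach $M$ and the lower path cannot be the first to reach $c/r$. Thus, Corollary 2.3(ii) continues to apply.

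### *3.1. The Range of Optimal Investment*

Let $B_1>1$ and $B_2<0$ be the roots of $\delta B^2-(r-\lambda+\delta)B-\lambda=0$. For $w\in[M,c/r]$, let $s=s(w)\in(0,1]$ solve

$$\Big(\frac cr-M\Big)\frac{B_1(1-B_2)s^{B_1-1}+B_2(B_1-1)s^{B_2-1}}{B_1-B_2}=\frac cr-w.$$

The solution is unique because the left side increases from $-\infty$ to $c/r-M$. Define

$$H(w)=\frac{c-rM}{\delta}\,\frac{s^{B_2}-s^{B_1}}{B_1-B_2},\qquad \bar\pi(w)=-\frac{\mu-r}{\sigma^2}\frac{H'(w)}{H''(w)}.\tag{3.1}$$

By differentiating and using $B_1B_2=-\lambda/\delta$ and $(B_1-1)(1-B_2)=r/\delta$, we obtain

$$H(M)=0,\qquad H'=s>0,\qquad H''<0,\qquad\max_a\mathcal L^aH=\mathcal L^{\bar\pi}H=0.\tag{3.2}$$

These functions are known. By Theorems 2.1 and 2.2 of Bayraktar and Young (2009), the optimal strategy for ruin at death with threshold $x$ equals $\bar\pi$ below $x$ and $\pi^\psi$ above $x$. Bayraktar and Young (2016) observed that the first branch does not depend on $x$.

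From (2.3) and (3.2), we have

$$\pi^\psi=\frac{2}{\mu-r}\Big(c-rw+\lambda\frac h{h'}\Big),\qquad \bar\pi=\frac{2}{\mu-r}\Big(c-rw+\lambda\frac H{H'}\Big).\tag{3.3}$$

Thus, $\pi^\psi<\bar\pi$, and the two curves lie on opposite sides of the Pestien–Sudderth strategy $2(c-rw)/(\mu-r)$.

Fix a bounded criterion $F$, and let $N=\max_{[M,c/r]}\bar\pi$. Let $\mathcal A$ be the set of strategies with $\pi^\psi(W)\le\pi\le N$ until wealth is stopped. For a stopped history $\omega$ that ends at $x$, define

$$V(\omega)=\inf_{\pi\in\mathcal A}\mathbf E_x\big[F(\omega\oplus W^{\tau_d})\big].$$

If $x$ is $M$ or $c/r$, then $V(\omega)=F(\omega)$.

**Lemma 3.1.** *If $\omega_+\succeq\omega_-$, then $V(\omega_-)\ge V(\omega_+)$. If their final values $x_+\ge x_-$ lie in $(M,c/r)$, then*

$$V(\omega_-)-V(\omega_+)\ge\Big(1-\frac{h(x_+)}{h(x_-)}\Big)\big(V(\omega_-)-F(\omega_-)\big)_+,\tag{3.4}$$

$$V(\omega_-)-V(\omega_+)\ge\Big(1-\frac{H(x_-)}{H(x_+)}\Big)\big(F(\omega_+)-V(\omega_+)\big)_+.\tag{3.5}$$

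*Proof.* Let the richer individual invest the same amounts as the poorer one until one of them is stopped. She remains richer, and her strategy lies in $\mathcal A$ because $\pi^\psi$ decreases. After one of them is stopped, their order cannot be reversed. This proves the first claim, so it is enough to prove (3.4) and (3.5) without the positive parts.

For (3.4), let the richer individual follow $\pi^\psi$ until she reaches $x_-$ and then follow a nearly optimal strategy for $\omega_-$. Until she reaches $x_-$, her history is $\succeq\omega_-$. By (2.4), she gets there alive with probability $q=h(x_+)/h(x_-)$. Hence,

$$V(\omega_+)\le(1-q)F(\omega_-)+qV(\omega_-).$$

For (3.5), we may assume that $F(\omega_+)>V(\omega_+)$. Take any strategy in $\mathcal A$ for the poorer individual, and let $q$ be the probability that she reaches $x_+$ alive. By (3.2), $e^{-\lambda t}H(W_t)$ is a supermartingale, so $q\le H(x_-)/H(x_+)$. Until she reaches $x_+$, her history is $\preceq\omega_+$. Conditional on her getting there alive, her subsequent investment is again a strategy in $\mathcal A$. Her expected penalty is therefore at least

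$$(1-q)F(\omega_+)+qV(\omega_+),$$

and (3.5) follows. $\square$

The lemma bounds the marginal value of wealth from below, both when the individual would gain by dying now and when she would lose. In Appendix B, we combine these bounds with the first-order condition for investment and obtain the following theorem.

**Theorem 3.2.** *Suppose investment is unconstrained and wealth is stopped at $M$ and $c/r$. For every bounded criterion $F$ and every $w\in(M,c/r)$, the infimum of $\mathbf E[F(W^{\tau_d})]$ over all strategies is attained by a strategy that satisfies*

$$\pi^\psi(W_t)\le\pi_t\le\bar\pi(W_t)\tag{3.6}$$

*until wealth is stopped.*

### *3.2. Optimal Feedback Rules*

By a *rule*, we mean a bounded, right-continuous function $a:[M,c/r)\to(0,\infty)$ that is bounded away from zero on compact sets. With $\pi_t=a(W_t)$, equation (2.1) has a unique weak solution until wealth is stopped. We call the rule *uniquely optimal* if it is optimal and every optimal strategy gives the same law of stopped wealth.

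Given a rule, define

$$y(w)=\exp\Big(-\frac{\mu-r}{\sigma^2}\int_M^w\frac{dx}{a(x)}\Big),\qquad v(w)=\int_w^{c/r}y(x)\,dx,$$

and

$$\ell(w)=v(w)-\frac{y(w)}{\lambda}\Big(c-rw-\frac{\mu-r}{2}\,a(w)\Big),\qquad M<w<c/r,\tag{3.7}$$

with $\ell(M)=v(M)$ and $\ell(c/r)=0$. These functions are bounded.

**Theorem 3.3.** *In the setting of Theorem 3.2, the following are equivalent for a rule $a$:*

*(i) It is uniquely optimal for some bounded criterion and some initial wealth in $(M,c/r)$.*

*(ii) The function $\ell$ is non-increasing on $[M,c/r]$.*

*(iii) The penalty $\ell(W_{\tau_d})$ is a criterion, and $a$ is uniquely optimal for it from every initial wealth.*

*Proof.* Clearly, (iii) implies (i). We show in Appendix C that (i) implies (ii).

Assume (ii); then $\ell(W_{\tau_d})$ is a criterion. We have $v''=(\mu-r)y/(\sigma^2a)>0$, and (3.7) gives

$$\mathcal L^\pi v+\lambda\ell=\tfrac12\sigma^2v''(\pi-a)^2.$$

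Let $\tau_e$ be the exit time from $(M,c/r)$. Apply Itô's formula for convex functions to $e^{-\lambda t}v(W_t)$ and localize. By bounded and monotone convergence, every strategy satisfies

$$\mathbf E[\ell(W_{\tau_d})]=v(w)+\frac{\sigma^2}2\,\mathbf E\int_0^{\tau_e}e^{-\lambda t}v''(W_t)\big(\pi_t-a(W_t)\big)^2dt.$$

This proves (iii). $\square$

Suppose $a$ is piecewise $C^1$. By differentiating (3.7), we see that (ii) holds if and only if $a$ has no upward jumps and

$$a(M)\le\frac{2(c-rM)}{\mu-r},\qquad \frac{\mu-r}{2}\,a'(w)+\frac{\mu-r}{\sigma^2}\,\frac{c-rw}{a(w)}\le\lambda+\delta-r.\tag{3.8}$$

Both $\pi^\psi$ and $\bar\pi$ satisfy the second condition with equality, because the corresponding $\ell$ is constant on $(M,c/r)$. The solutions of this differential equation that start between them cannot cross them, and they fill the region between them. Therefore, (3.6) is sharp: at any wealth, every amount in $[\pi^\psi(w),\bar\pi(w)]$ is prescribed by the unique optimal strategy of some criterion.

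**Example 3.4.** Use the parameters of Example 2.4, with $M=0$. At wealth 10, the range (3.6) is approximately $[16.6,\,61.8]$. By (3.8), holding a constant amount $A$ in stock is uniquely optimal for some bounded criterion if and only if $25\le A\le50$. The constant rule $A=22$ satisfies (3.6) at every level of wealth, yet no bounded criterion selects it uniquely.

## 4. Summary and Future Research

We showed that, with constant consumption and an exponential lifetime, the leverage found by Young (2004) cannot be reduced by passing to another monotone clock-free criterion. Investing less is dominated. In the stopped problem with bounded criteria, lifetime ruin and ruin at death give the two extremes of optimal investment, and penalties on wealth at death generate all uniquely optimal rules. An advisor who wants less leverage in this model must constrain the portfolio, let timing matter, or sometimes prefer less wealth to more.

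Our upper bound concerns expected penalties, and we have not shown that a strategy that exceeds $\bar\pi$ is dominated in the sense of Section 2.2. A proof would have to remove excursions from a path instead of inserting them. It would also be interesting to know what remains of the two bounds when mortality depends on age, because all our changes of clock rely on a constant hazard rate.

## Appendix A. Proof of Theorem 2.2

Let $\hat\pi=\max(|\pi|,\underline\pi(W))$. On the set $\{|\pi|<\underline\pi(W)\}$, define

$$\theta=\frac{\pi^2}{\underline\pi(W)^2},\qquad\alpha=\lambda(1-\theta)\frac{h(W)}{|h'(W)|},$$

and elsewhere set $\theta=1$ and $\alpha=0$. From (2.3) and (2.5),

$$|\pi|=\sqrt\theta\,\hat\pi,\qquad b(W,\pi)+\alpha+\gamma(W,\pi)=\theta\,b(W,\hat\pi).\tag{A.1}$$

Also, $\alpha+\theta>0$, and $\mathcal L^0h\ge0$ gives $\alpha\le(c-rW)_+$.

*Step 1: Inserting excursions.* Let $S$ be an increasing scale function on $J$ for wealth under $\underline\pi$; that is,

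$$b(w,\underline\pi)S'+\tfrac12\sigma^2\underline\pi^2S''=0.$$

Put $k=\alpha S'(W)$, with $k=0$ when $\alpha=0$. Let $\beta$ be a Brownian motion independent of the given filtration $(\mathcal F_t)$, and set $L_u=-\min_{[0,u]}\beta$ and $D=\beta+L$.

If $k_{L_u}=0$, let $Y_u=W_{L_u}$ and $\nu_u=0$. Otherwise, define them by

$$S(Y_u)=S(W_{L_u})+k_{L_u}D_u,\qquad\nu_u=\frac{k_{L_u}}{\sigma\,\underline\pi(Y_u)\,S'(Y_u)}.$$

If $Y$ reaches $c/r$ during an excursion of $D$ with $k_L>0$, set $Y=c/r$ and $\nu=\infty$ for the rest of that excursion. Note that $Y\ge W_L$. The process $L$ is the old calendar time, and the new calendar time is

$$C_u=\int_0^{L_u}\theta_t\,dt+\int_0^u\nu_z^2\,dz.$$

*Step 2: The new clock.* Condition on $\mathcal F_\infty$. The excursions of $D$, indexed by $L$, form a Poisson point process whose Itô measure $\mathbf n$ satisfies $\mathbf n(\sup>\varepsilon)=1/\varepsilon$. After reaching $\varepsilon$, an excursion is a Brownian motion stopped at zero (Revuz and Yor, 1999, Chapter XII).

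Let $d_t$ be the integral of $\nu^2$ over an excursion inserted at old time $t$, and suppose $k_t>0$. After the excursion reaches $\varepsilon$, the process $Y$, run on the clock $\int\nu^2$, is wealth under $\underline\pi$. It starts at $y_\varepsilon=S^{-1}(S(W_t)+k_t\varepsilon)$ and is stopped at $W_t$. By (2.4) and monotone convergence,

$$\mathbf n\big(1-e^{-\lambda d_t}\big)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\Big(1-\frac{h(y_\varepsilon)}{h(W_t)}\Big)=\frac{k_t|h'(W_t)|}{S'(W_t)h(W_t)}=\lambda(1-\theta_t).$$

The two ends of this identity also agree when $k_t=0$. Let $\rho_t=\inf\{u:L_u>t\}$. The exponential formula for Poisson processes gives

$$\mathbf E\big[e^{-\lambda C_{\rho_t}}\,\big|\,\mathcal F_\infty\big]=\exp\Big(-\lambda\int_0^t\theta_z\,dz-\lambda\int_0^t(1-\theta_z)\,dz\Big)=e^{-\lambda t}.\tag{A.2}$$

Because $\mathbf n(1-e^{-\lambda d_t})\le\lambda$, a bounded interval of old time carries finitely many excursions with $d_t>1$, and the remaining durations have a finite sum. Moreover, $d_t=\infty$ exactly when the excursion takes $Y$ to $c/r$. In that case, $C$ increases continuously to infinity as $Y$ approaches $c/r$, because wealth under $\underline\pi$ does not reach $c/r$ in finite time. Together with (A.2), this shows that $C$ is continuous on $[0,\zeta)$ and $C_{\zeta-}=\infty$, in which $\zeta=\inf\{u:C_u=\infty\}\le\infty$.

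*Step 3: The dynamics of $Y$.* Let $(\mathcal B_u)$ be the filtration of $\beta$. Let $\mathcal H_u$ be the intersection of $\mathcal F_\infty\vee\mathcal B_u$ with the $\sigma$-field of the stopping time $L_u$ in the filtration $(\mathcal F_t\vee\mathcal B_\infty)_t$, with the usual augmentations. In $(\mathcal H_u)$, $\beta$ is a Brownian motion, and $B_L$ is a continuous local martingale with quadratic variation $L$. They are orthogonal because $dL$ is singular with respect to $du$. Composition with $L$ turns $\mathcal F$-predictable processes into $\mathcal H$-predictable ones.

Fix a compact interval $I\subset J$, and let $k^I=k\mathbf 1_{\{W\in I\}}$, a bounded process. Since $k^I_L$ is constant on each excursion of $D$, the balayage formula (Revuz and Yor, 1999, Theorem VI.4.2) shows that $k^I_LD$ is continuous and

$$d(k^I_LD)=k^I_L\,(d\beta+dL).$$

Choose a smooth function $\chi$ that equals 1 on $I$ and has compact support in $J$. Define $\Phi(w,z)=\chi(w)[S^{-1}(S(w)+z)-w]$. Then

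$$(Y-W_L)\mathbf 1_{\{W_L\in I\}}=\Phi(W_L,k^I_LD).$$

Apply Itô's formula on $[0,\zeta)$. The terms with $\Phi_w$ and $\Phi_{ww}$ vanish, because $\Phi(\cdot,0)=0$ and $dL$ is carried by $\{D=0\}$. The cross variation also vanishes. For $w\in I$, we have $\Phi_z=1/S'$ and $\Phi_{zz}=-S''/(S')^3$, evaluated at $w+\Phi$. Thus, we obtain the following equation, with $Y-W_L$ and all integrands multiplied by $\mathbf 1_{\{W_L\in I\}}$:

$$d(Y-W_L)=b\big(Y,\underline\pi(Y)\big)\nu^2\,du+\sigma\,\underline\pi(Y)\,\nu\,d\beta+\alpha_L\,dL.\tag{A.3}$$

Now let $I$ increase to $J$. On compact subsets of $[0,\zeta)$, the integral of $\nu^2$ is finite, $\alpha_L$ is bounded, and $W_L\le Y\le\max(W_L,c/r)$. By dominated convergence, the integrals converge locally uniformly in probability. Hence, $Y$ is continuous, and (A.3) holds as written.

With $\operatorname{sgn}0=1$, define

$$Z_u=\int_0^{L_u}\operatorname{sgn}(\pi_t)\sqrt{\theta_t}\,dB_t+\int_0^u\nu\,d\beta,$$

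so that $\langle Z\rangle=C$. Let $\tilde\pi=\hat\pi_L$ when $Y=W_L$, and $\tilde\pi=\underline\pi(Y)$ otherwise. The measure $dL$ is carried by $\{Y=W_L\}$, and $\nu^2du$ is carried by its complement. By adding (2.1), evaluated at $L$, to (A.3) and using (A.1), we obtain

$$dY=b(Y,\tilde\pi)\,dC+\sigma\tilde\pi\,dZ-\gamma(W_L,\pi_L)\,dL.\tag{A.4}$$

*Step 4: Calendar time and death.* Suppose $C$ is constant on an interval. Then $\nu=0$ almost everywhere there, so $Y=W_L$ there by continuity, and (A.3) gives $\int\alpha_L\,dL=0$ over the interval. Also, $\int\theta_L\,dL=0$. Since $\alpha+\theta>0$, the processes $L$, $Y$, and $Z$ are constant on the interval.

We may therefore change time by $T_s=\inf\{u:C_u>s\}$ without creating jumps. Set

$$W'=Y_T,\qquad B'=Z_T,\qquad\pi'=\tilde\pi_T,\qquad\Gamma_s=\int_0^{L_{T_s}}\gamma(W_t,\pi_t)\,dt.$$

By Lévy's theorem, $B'$ is a Brownian motion in $(\mathcal H_{T_s})$, and (A.4) becomes (2.7). The bounds on $\pi'$ hold by its definition, and we take a predictable version that respects them.

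Finally, let $\tau'$ be exponential with parameter $\lambda$ and independent of everything above, and put $\tau=L_{T_{\tau'}}$. The map $s\mapsto L_{T_s}$ is continuous and non-decreasing from $[0,\tau']$ onto $[0,\tau]$, and $W'_s\ge W_{L_{T_s}}$. This gives (2.8). By (A.2),

$$\mathbf P(\tau>t\mid\mathcal F_\infty)=\mathbf P(\tau'>C_{\rho_t}\mid\mathcal F_\infty)=e^{-\lambda t},$$

so $\tau$ is exponential and independent of $\mathcal F_\infty$. $\square$

## Appendix B. Proof of Theorem 3.2

By Corollary 2.3(ii), it is enough to consider strategies with $\pi\ge\pi^\psi(W)$. For such a strategy, let $X$ be wealth run on the clock $u=\langle W\rangle_t$. Then $X$ has unit variance and drift $b(X,\pi)/(\sigma\pi)^2$, and death occurs at the rate $\kappa=\lambda/(\sigma\pi)^2$.

Let $T_k$ be the minimum of $k$ and the exit time of $X$ from $(M+1/k,\,c/r-1/k)$, and let $\zeta=\lim T_k$. Before $T_k$, the drift and $\kappa$ are bounded. By Girsanov's theorem, the law of $X$ up to $T_k$ is equivalent to Wiener measure $\mathbf Q$. Conversely, a predictable functional of $X$ with values in $[\pi^\psi(X),N]$ defines consistent laws up to the times $T_k$. By reversing the change of clock, we obtain from it a strategy in $\mathcal A$.

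Put $f_u=F(X^u)$ and $\Lambda_u=\exp(-\int_0^u\kappa)$. Because $F$ is clock-free, the expected penalty equals

$$\mathbf E\Big[\int_0^\zeta\kappa_u\Lambda_uf_u\,du+\Lambda_\zeta f_\zeta\Big].\tag{B.1}$$

The last term is zero unless wealth is stopped at a finite calendar time.

*Step 1: Behavior at the boundary.* Let $\Psi(\omega)\ge V(\omega)$ be the expected penalty from the history $\omega$ under the constant strategy $N$. The function $\Psi$ is Borel. We claim that if $\omega$ first leaves $(M,c/r)$ at time $\zeta$, then

$$\lim_{u\uparrow\zeta}V(\omega^u)=\lim_{u\uparrow\zeta}\Psi(\omega^u)=F(\omega^\zeta).\tag{B.2}$$

Suppose $\omega(\zeta)=M$, and take $u$ later than a time at which $\omega^\zeta$ attains its maximum. By Lemma 2.1, every continuation of $\omega^u$ that reaches $M$ without exceeding this maximum has penalty $F(\omega^\zeta)$. The probability that the individual does this while alive tends to 1, uniformly over $\mathcal A$, because the drift and $\kappa$ are bounded near $M$.

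Suppose $\omega(\zeta)=c/r$, and take $u$ later than a time $s$ at which $\omega^\zeta$ attains its minimum. The same argument, applied to the constant strategy, gives the limit of $\Psi$. Every continuation of $\omega^u$ is $\preceq$ the history that follows $\omega^s$ and then goes straight to $c/r$, and that history is equivalent to $\omega^\zeta$. Hence, $V(\omega^u)\ge F(\omega^\zeta)$, and (B.2) follows.

*Step 2: An equation for the value process.* Consider, under $\mathbf Q$, the backward equation

$$dU_u=-\min_{\pi^\psi(X_u)\le a\le N}G_u(a)\,du+\xi_u\,dX_u,\qquad G_u(a)=\frac{b(X_u,a)\xi_u-\lambda(U_u-f_u)}{\sigma^2a^2}.\tag{B.3}$$

On $[0,T_k]$, its driver is uniformly Lipschitz in $(U,\xi)$ and is bounded at $(0,0)$. It therefore has a unique square-integrable solution for each square-integrable terminal value, and the solution depends continuously on that value (El Karoui, Peng, and Quenez, 1997, Section 2). Let $U^k$ be the solution with terminal value $\Psi(X^{T_k})$.

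For any solution of (B.3) and any strategy with $\pi\ge\pi^\psi$, Itô's formula shows that

$$R_u=\Lambda_uU_u+\int_0^u\kappa_s\Lambda_sf_s\,ds\quad\text{has drift}\quad\Lambda_u\Big(G_u(\pi_u)-\min_{\pi^\psi\le a\le N}G_u(a)\Big).\tag{B.4}$$

The drift is non-negative for $\pi\in\mathcal A$, and it vanishes for a measurable choice of the minimizer. By Fubini's theorem, the same holds when we start from $\mathbf Q$-almost any history $X^u$. Thus, $U^k_u$ is the least expected penalty from $X^u$ among the strategies in $\mathcal A$ that equal $N$ after $T_k$. In particular, for each $u$,

$$V(X^u)\le U^{k+1}_u\le U^k_u\le\Psi(X^u)\qquad\text{a.s. on }\{u\le T_k\}.$$

The limit $U=\lim U^k$ is bounded, and by continuous dependence it solves (B.3) on $[0,\zeta)$. By (B.2), if $X$ exits at $\zeta$, then $U_u\to f_\zeta$ along rational times, and hence along all times by continuity. Therefore, $R_{\zeta-}$ is the random variable in (B.1). Since $R$ is bounded, we can apply (B.4) on $[u,\zeta)$ and conclude that

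$$U_u=V(X^u)\qquad\mathbf Q\text{-a.s., for each }u.\tag{B.5}$$

Here we set $U_u=f_\zeta$ for $u\ge\zeta$.

*Step 3: Bounds on $\xi$.* For $u<\zeta$, define

$$A^1_u=(U_u-f_u)_+\frac{|h'|}{h}(X_u),\qquad A^2_u=(f_u-U_u)_+\frac{H'}{H}(X_u),$$

and set both equal to zero afterward. We claim that

$$-\xi\ge\max(A^1,A^2)\qquad du\otimes\mathbf Q\text{-a.e. on }[0,\zeta).\tag{B.6}$$

Fix $u$ and $\Delta>0$, and let $\varphi(s)=(s-u)_+/\Delta$ on $[0,u+\Delta]$. Write $\mathbf E_u$ for the $\mathbf Q$-expectation given $X^u$. By (B.5) and the Cameron–Martin formula,

$$\frac{d}{d\varepsilon}\,\mathbf E_u\big[V(X^{u+\Delta}+\varepsilon\varphi)\big]\Big|_{\varepsilon=0}=\frac1\Delta\mathbf E_u\big[U_{u+\Delta}(X_{u+\Delta}-X_u)\big].$$

In this formula, we shift the unstopped Brownian path and then stop it. Apply (3.4) to the pair $X\preceq X+\varepsilon\varphi$ and (3.5) to the pair $X-\varepsilon\varphi\preceq X$, with $\varepsilon\downarrow0$. By the first claim of Lemma 3.1, the differences $V(\omega_-)-V(\omega_+)$ are non-negative on every path. Fatou's lemma therefore gives

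$$-\frac1\Delta\mathbf E_u\big[U_{u+\Delta}(X_{u+\Delta}-X_u)\big]\ge\mathbf E_u\big[A^i_{u+\Delta}\wedge j\big],\qquad i=1,2,\quad j\ge1.\tag{B.7}$$

Let $\Delta\downarrow0$. By continuity of translation, the right side converges to $A^i_u\wedge j$ in $L^1(du\otimes\mathbf Q)$ on bounded time intervals.

On $\{u<T_k\}$, we may replace $U$ on the left side by $U$ stopped at $T_{k+1}$. The error tends to zero uniformly, because $U$ is bounded and Brownian motion has Gaussian tails. The stopped process has square-integrable coefficients. By the Cauchy–Schwarz inequality, its drift contributes a term that vanishes in $L^2(du\otimes\mathbf Q)$. By Itô's isometry, its martingale part contributes

$$-\frac1\Delta\,\mathbf E_u\int_u^{u+\Delta}\xi_s\mathbf 1_{\{s\le T_{k+1}\}}\,ds,$$

which converges to $-\xi_u$ in $L^2$ on $\{u<T_k\}$. By letting $j$ and $k$ tend to infinity, we obtain (B.6).

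*Step 4: The optimal strategy.* Where $\xi<0$, define

$$a^*=\frac{2}{\mu-r}\Big(c-rX+\lambda\,\frac{U-f}{\xi}\Big).\tag{B.8}$$

By (B.6), $h/h'\le(U-f)/\xi\le H/H'$. Thus, (3.3) gives $\pi^\psi(X)\le a^*\le\bar\pi(X)$. Where $\xi=0$, (B.6) forces $U=f$, and we let $a^*$ be any predictable choice in this range. In both cases,

$$G(a)=\frac{(\mu-r)\,\xi}{2\sigma^2a^*}\Big[1-\Big(1-\frac{a^*}{a}\Big)^2\Big].\tag{B.9}$$

Hence, $a^*$ minimizes $G$ over all $a>0$. By (B.4), $R$ is a bounded submartingale under every strategy with $\pi\ge\pi^\psi$, whether or not $\pi\le N$, and it is a martingale under $a^*$. Therefore, (B.1) is at least $U_0$, with equality for $a^*$. $\square$

## Appendix C. Proof that (i) Implies (ii) in Theorem 3.3

We use the notation of Appendix B. Each permitted choice of $a^*$ is optimal, so it gives the same law of wealth as the rule $a$. By comparing quadratic variations, we obtain $a^*=a(X)$ almost everywhere. On $\{\xi=0\}$, we were free to choose either $\pi^\psi$ or $\bar\pi$, so that set is null.

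Put $n=\xi/v'(X)$. By (B.3), (B.8), (B.9), and (3.7),

$$dU=n\,d\big(v(X)\big),\qquad f-U=n\,(\ell-v)(X),\qquad n>0,\tag{C.1}$$

in which the last two relations hold $du\otimes\mathbf Q$-almost everywhere on $[0,\zeta)$.

*Step 1: The factor $n$ is constant while wealth stays inside its past range.* Fix $T>0$, and work on $\{T<\zeta\}$. Let $m_-$ and $m_+$ be the minimum and maximum of $X^T$. Almost surely, $m_-<X_T<m_+$. Let $T'$ be the first time after $T$ that $X$ reaches $m_-$ or $m_+$.

If $X_{T'}=m_-$, then by Lemma 2.1, $X^{T'}$ is equivalent to the history that follows $X^T$ up to the time of its maximum and then goes straight to $m_-$. The symmetric statement holds if $X_{T'}=m_+$. Both of these histories are determined by $X^T$.

Because $R$ is a martingale under the rule $a$, the strong Markov property shows that $U_{T'}$ is the expected penalty from $X^{T'}$ under that rule. This quantity is the same for equivalent histories. Hence, given $X^T$, it depends only on which of $m_\pm$ is reached, and we can write

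$$U_{T'}=d+\hat n\,v(X_{T'}),$$

in which $d$ and $\hat n$ are functions of $X^T$.

Given $X^T$, make the equivalent change of measure on $[T,T']$ under which $v(X)$ is a martingale. By (C.1), the bounded process $U$ is then a martingale, too. Therefore, $U=d+\hat n\,v(X)$ on $[T,T']$. It follows that $n=\hat n>0$ there and that

$$f_u=d+\hat n\,\ell(X_u)\qquad\text{for almost every }u\in[T,T'].\tag{C.2}$$

*Step 2: Monotonicity in the interior.* By Fubini's theorem, for almost every $X^T$ there is $u>T$ such that (C.2) holds for $\mathbf Q$-almost every continuation that stays in $(m_-,m_+)$ until $u$.

Add $\varepsilon(s-T)/(u-T)$ to the continuation at each time $s\in[T,u]$, with $\varepsilon>0$. This shift preserves $\mathbf Q$-null sets and does not increase $F$. If $m_-<x<x+\varepsilon<m_+$, then, with positive probability, the Brownian bridge from $X_T$ to $x$ and its shift both stay in $(m_-,m_+)$. Thus, $\ell(x+\varepsilon)\le\ell(x)$ for almost every such $x$, and for every such $x$ by right-continuity.

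With positive probability, $(m_-,m_+)$ contains any given compact subset of $(M,c/r)$. Hence, $\ell$ is non-increasing on $(M,c/r)$.

*Step 3: The endpoints.* By (3.7), $\ell(x)\ge-(c-rx)/\lambda$, so $\ell(c/r-)\ge0=\ell(c/r)$.

Suppose that $\ell(M+)>v(M)$. Then $\ell-v\ge\eta>0$ on some interval $(M,x_0]$ with $x_0<w$. Choose a time $T$ at which the last two relations of (C.1) hold almost surely, and work on the event $\{T<\zeta,\ X_T<x_0\}$, which has positive probability.

Let $F_M$ be the penalty of the history that follows $X^T$ and then goes straight to $M$. Every continuation of $X^T$ is $\succeq$ this one, so $f_u\le F_M$ for $u\ge T$. Put $E=F_M-U$. Until $X$ leaves $(M,x_0)$, (C.1) gives

$$dE=-n\,d\big(v(X)\big),\qquad 0<\eta\,n\le f-U\le E,$$

and $E_T>0$. Thus, $E/E_T$ is a stochastic exponential with bounded coefficients, and it has a positive limit at the exit time, which is finite.

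However, with positive probability the exit is at $M$. In that case, $U\to f_\zeta$, and $f_\zeta=F_M$ by Lemma 2.1, so $E\to0$. This contradiction shows that $\ell(M+)\le v(M)=\ell(M)$. $\square$
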